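# Learning Mealy Automata in Polynomial Time from Any Superset of a W-, Wp-, HSI- or H-Test Suite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sequential learning algorithm for deterministic Mealy automata that asks no queries and has polynomial update time. It returns the target as soon as its error-free observations contain a test suite whose completeness follows by a pigeonhole argument, which we call a *counting proof*. This covers the W-, Wp-, HSI- and H-methods, for every choice of state cover and separating strings. The learner is told neither the suite nor the number $n$ of states, and locating such a suite is NP-hard over unbounded alphabets. Congruence generators are derived using the Lovász theta function and are withdrawn on at most $n-1$ occasions. Given a bound on $n$, there is also a polynomial-time stopping rule. Completeness alone is not enough: unless NP = RP, no polynomial-time algorithm learns from every complete suite, even from suites complete for a fixed number of extra states.

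## 1 Introduction

In learning-based testing, a model of a black-box system is inferred from the test cases executed on it. Tests are expensive, so they should be chosen for their value as tests, and the learner should make do with them. The CGE algorithm of [Meinke 2010] was designed for this purpose. It accepts observations in any order, asks no book-keeping queries, and represents its hypotheses by congruence generators.

However, the convergence of CGE depends on the short-lex order of input strings. A tester may execute a complete conformance test suite, and thereby determine the system among all automata of its size, while CGE still returns a wrong hypothesis. Appendix 1 shows this for three states. Exact minimisation has no such defect, but it is NP-hard [Gold 1978]. Meinke also points out that generator sets cannot grow monotonically in general, and leaves open how much recomputation can be avoided.

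We therefore ask whether an efficient learner can converge as soon as the tests are complete, however they were chosen. For a minimal target with $n$ states we obtain four results.

(1) A learner with polynomial update time identifies the target once the observations contain any suite with a counting proof. The suite may be mixed with arbitrary further observations of the target (Theorem 4.1).

(2) Its generator set grows monotonically, apart from at most $n-1$ resets. When the input alphabet may grow with $n$, no learner that converges this early can guarantee fewer (Proposition 4.2).

(3) Given a bound $m\ge n$, a polynomial-time rule tells the learner when to stop. It never stops on a wrong hypothesis. It stops once the observations contain a W-, Wp-, HSI- or H-suite for $m$ states (Corollary 4.4).

(4) Result (1) does not extend to all complete suites unless NP = RP. This holds for two input symbols and unbounded output alphabets, and for suites complete for any fixed number of extra states. Under the randomised exponential time hypothesis it holds for $o(n)$ extra states (Theorem 5.3).

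A classical completeness proof rests on $n$ input strings that the tests show to reach different states. Finding them among other observations is a clique problem. The learner, however, needs only the consequences of their existence, and any number between the clique number and the chromatic number suffices to draw these consequences.

Section 2 defines counting proofs. Section 3 gives the completion algorithm, and Section 4 the learner and its stopping rule. Section 5 contains the lower bounds, and Section 6 concludes.

### 1.1 Learning Algorithms and Complete Test Suites

The algorithm of [Gold 1978], RPNI [Oncina and Garcia 1992] and its incremental version [Dupont 1996] run in polynomial time. They converge on every superset of a *characteristic sample* [de la Higuera 1997]. That sample is tailored to the order in which the learner examines strings. The characteristic samples of RPNI correspond to the special case of Definition 2.6 with short-lex least access strings. Our learner is a single algorithm for which all the suites above are characteristic. We know of no earlier polynomial-time learner with this property.

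The correspondence between complete test suites and samples with a unique smallest automaton was established in [Berg et al. 2005]. Our results concern its computational cost. Exact inference is treated as graph colouring in [Coste and Nicolas 1997] and [Heule and Verwer 2010], without a polynomial time bound. We take the term *apart* from the active learner $L^\#$ [Vaandrager et al. 2022], which builds a clique by its own queries.

The W-method is due to [Vasilevskii 1973] and [Chow 1978], and Wp to [Fujiwara et al. 1991]. For HSI and H see [Dorofeeva et al. 2005]. Counting proofs are a congruence formulation of the reasoning in [Simão and Petrenko 2010]. Their completeness checker is given the automaton and searches for a clique. The checker of [Vaandrager and Melse 2025] works from given access strings. Our checker needs neither a clique search nor access strings.

The pigeonhole rule also occurs in graph colouring [Tucker 1983]. Repeated use of the theta function to obtain a colouring comes from the work on perfect graphs in [Grötschel et al. 1981]. Turning a uniqueness proof into a semidefinite recovery algorithm is a general theme, surveyed in [Raghavendra et al. 2018]. The encoding of equations in Section 5 uses the familiar commutator device, cf. [Goldmann and Russell 2002].

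## 2 Observations, Congruences and Counting Proofs

Let $\Sigma$ and $\Omega$ be finite non-empty input and output alphabets. They are part of the input to our algorithms.

**2.1. Definition.** A *Mealy automaton* $\mathfrak A$ has a finite state set $Q$, an initial state, and total functions $\delta:Q\times\Sigma\to Q$ and $\lambda:Q\times\Sigma\to\Omega$. We write $\mathfrak A(u)$ for the state reached by $u\in\Sigma^*$. The *output on* a non-empty string is the output of its last transition.

Two states, or two automata, are *equivalent* if they give the same output on every non-empty string. An automaton is *minimal* if its states are reachable and pairwise inequivalent.

An *observation set* is a finite set $\Lambda\subseteq\Sigma^+\times\Omega$ with at most one output for each string. These strings are *observed*. The set $T$ of *nodes* consists of $\varepsilon$ and all prefixes of observed strings. An automaton *agrees with* $\Lambda$ if it gives all the recorded outputs. Executing a *test* $w$ means observing every non-empty prefix of $w$.

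The set $\Lambda$ is *$m$-complete* for $\mathfrak A$ if $\mathfrak A$ agrees with $\Lambda$ and is equivalent to every automaton with at most $m$ states that agrees with $\Lambda$.

**2.2. Definition.** (i) A *congruence* on $T$ is an equivalence relation $\equiv$ such that $u\equiv v$ and $u\sigma,v\sigma\in T$ imply $u\sigma\equiv v\sigma$. It is *consistent* if, whenever $u\equiv v$ and both $u\sigma$ and $v\sigma$ are observed, their outputs are equal. We write $\equiv_R$ for the least congruence containing $R\subseteq T\times T$.

(ii) A consistent congruence defines a partial automaton $T/{\equiv}$ with initial state $[\varepsilon]$. Here $\delta([u],\sigma)=[u\sigma]$ if $u\sigma\in T$, and $\lambda([u],\sigma)=\omega$ if $(u\sigma,\omega)\in\Lambda$. The congruence is *closed* if $\lambda$, and hence $\delta$, is total.

(iii) Two classes are *apart* if some string has defined and different outputs from them in $T/{\equiv}$. The *apartness graph* $G(\equiv)$ has the classes as vertices and the apart pairs as edges. For the identity congruence we write $G(\Lambda)$ and speak of apart nodes.

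(iv) A pair $(u,v)$ is *$s$-valid* if $\mathfrak B(u)=\mathfrak B(v)$ for every $\mathfrak B$ with at most $s$ states that agrees with $\Lambda$.

An $s$-valid pair remains $s$-valid when $\Lambda$ grows. Oriented by the short-lex order, the pairs in $R$ are string rewriting rules of the kind used by CGE.

**2.3. Lemma.** *(i) Suppose $\mathfrak B$ agrees with $\Lambda$ and $\mathfrak B(u)=\mathfrak B(v)$ for all $(u,v)\in R$. Then $\equiv_R$ is consistent, and $[u]\mapsto\mathfrak B(u)$ is a proper colouring of $G(\equiv_R)$. If $\equiv_R$ is closed, its quotient is equivalent to $\mathfrak B$.*

*(ii) Let $\Lambda'\subseteq\Lambda$, and let ${\equiv'}\subseteq{\equiv}$ be consistent congruences on their respective node sets. The induced map on classes preserves apartness. If $\equiv'$ is closed, so is $\equiv$.*

*Proof.* (i) The kernel of $u\mapsto\mathfrak B(u)$ is a consistent congruence containing $R$, and so contains $\equiv_R$. The map on classes is therefore well defined. It preserves the initial state and all defined transitions and outputs. The claims follow.

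(ii) This map also preserves the initial state and all defined transitions and outputs, and hence apartness. If $\equiv'$ is closed, then every class in the image has all its outputs defined and all its successors in the image. Every class of $\equiv$ is reachable, so the map is onto. ∎

**2.4. Definition.** Let $\mathfrak A$ be minimal with $n$ states and agree with $\Lambda$. A *counting proof* for $\mathfrak A$ from $\Lambda$ is a sequence of pairs of nodes $(u_1,v_1),\dots,(u_l,v_l)$ with the following properties, where $\equiv_j$ is generated by the first $j$ pairs.

(i) For each $j\ge1$, the graph $G(\equiv_{j-1})$ has a clique of $n-1$ classes, all adjacent to both $[u_j]$ and $[v_j]$.

(ii) The congruence $\equiv_l$ is closed.

The clique may differ from step to step. The next proof shows that (i) keeps every $\equiv_j$ consistent, so the graphs are defined.

**2.5. Proposition.** *Suppose $\Lambda$ has a counting proof for $\mathfrak A$. Then $\Lambda$ is $n$-complete for $\mathfrak A$, and $G(\Lambda)$ has an $n$-clique. Every larger finite set of observations of $\mathfrak A$ has the same counting proof.*

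*Proof.* Let $\mathfrak B$ have at most $n$ states and agree with $\Lambda$. If it satisfies the first $j-1$ pairs, it colours $G(\equiv_{j-1})$ by Lemma 2.3(i). The clique uses $n-1$ colours, so $[u_j]$ and $[v_j]$ both receive the remaining one. Thus all the pairs are $n$-valid. Taking $\mathfrak B=\mathfrak A$ shows consistency. Both $\mathfrak A$ and $\mathfrak B$ are equivalent to $T/{\equiv_l}$, which gives completeness.

The identity congruence on a finite tree is not closed. So $l\ge1$, and the first step supplies an $n$-clique. The last claim follows from Lemma 2.3(ii). ∎

**2.6. Definition.** Let $\mathfrak A$ be minimal and agree with $\Lambda$, and let $e\ge0$. Two nodes are *resolved* if they reach the same state of $\mathfrak A$ or are apart. For strings $\beta,w$ put

$$P(\beta,w)=\{\,\beta w' \mid w' \text{ is a non-empty prefix of } w\,\}.$$

An *$e$-basis* for $\mathfrak A$ in $\Lambda$ is a set $B\subseteq T$ such that:

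(i) $\varepsilon\in B$, and $B$ contains exactly one node reaching each state;

(ii) for all $\beta\in B$ and $w\in\Sigma^{e+1}$, every string in $P(\beta,w)$ is observed, and any two nodes in $B\cup P(\beta,w)$ are resolved.

This is the condition that the H-method enforces for $e$ extra states. The other three methods also satisfy it.

- The W-method appends to every string of $B\Sigma^{\le e+1}$ a set $W$ that separates all states.
- The HSI-method appends sets that depend on the state reached. The sets for two different states contain strings with a common separating prefix.
- The Wp-method appends $W$ to $B\Sigma^{\le e}$. To each remaining string it appends a subset of $W$ that separates the state reached from all others. At most one node of $B\cup P(\beta,w)$ lacks the whole of $W$.

**2.7. Proposition.** *If $\Lambda$ contains an $e$-basis for $\mathfrak A$, then it has a counting proof for $\mathfrak A$.*

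*Proof.* Pair each $\beta\sigma\in B\Sigma$ with the member of $B$ that reaches the same state. The other $n-1$ members form the required clique, and Lemma 2.3(ii) preserves it through earlier steps. After all the steps, the classes of $B$ include $[\varepsilon]$, have all outputs defined, and are closed under transitions. So there are no other classes, and the congruence is closed. ∎

## 3 Theta Completion

We now derive every pair that a counting proof can derive, without finding its cliques. Write $\mathrm{cl}(G)$ for the clique number of $G$ and $\chi(G)$ for its chromatic number.

**3.1. Sandwich Theorem** ([Lovász 1979], [Grötschel et al. 1981]). *There is a polynomial-time computable integer function $\theta$ on finite graphs such that*

$$\mathrm{cl}(G)\le\theta(G)\le\chi(G).$$

Indeed, the Lovász number of the complement of $G$ lies between these two integers and can be approximated within $1/4$ in polynomial time. Rounding to the nearest integer gives $\theta$. We use no other property of this function.

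**Algorithm 1. Theta Completion**

```
Function TC(Λ, s, R)
    loop
        if ≡_R is inconsistent then return fail
        G ← G(≡_R)
        if θ(G) > s then return fail
        // Look for two classes that cannot be different states
        if there are distinct non-adjacent classes [u], [v]
                with θ(G + edge [u][v]) > s
            then R ← R ∪ { (u, v) }
            else return R
end
```

**3.2. Correctness Theorem.** *Let every pair in $R$ be $s$-valid. Then $TC(\Lambda,s,R)$ runs in polynomial time, and the following hold.*

*(i) If it fails, no automaton with at most $s$ states agrees with $\Lambda$.*

*(ii) Otherwise it returns a set $R'\supseteq R$ of $s$-valid pairs, and $\equiv_{R'}$ is consistent.*

*(iii) Suppose $\Lambda$ has a counting proof for a minimal automaton with $n$ states. Then the call fails if $s<n$, and $\equiv_{R'}$ is closed if $s=n$.*

*Proof.* Each added pair reduces the number of classes. So there are at most $|T|$ rounds, each with at most $|T|^2$ evaluations of $\theta$. The congruence is computed by merging successors until nothing changes. Apartness is a reachability question on pairs of classes. All this takes polynomial time.

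Let $\mathfrak B$ have at most $s$ states and agree with $\Lambda$, and suppose it satisfies the current $R$. By Lemma 2.3(i), the congruence is consistent and $\theta(G)\le\chi(G)\le s$. So this round does not fail. If $\mathfrak B(u)\ne\mathfrak B(v)$, the same colouring is proper after the edge $[u][v]$ is added, so $(u,v)$ is not selected. Hence $\mathfrak B$ satisfies the next $R$. Induction gives (i) and (ii).

For (iii), $G(\Lambda)$ has an $n$-clique by Proposition 2.5. This clique survives in every consistent quotient, so the call fails for $s<n$.

For $s=n$ the call returns some $R'$, by (i). We show by induction that ${\equiv_j}\subseteq{\equiv_{R'}}$ for each congruence of the counting proof. This is clear for $j=0$. If it holds for $j-1$, Lemma 2.3(ii) gives an $(n-1)$-clique in $G=G(\equiv_{R'})$ adjacent to both $[u_j]$ and $[v_j]$. Suppose these two classes are distinct. If they are adjacent, then $\theta(G)\ge n+1$ and the call would have failed. If they are not, adding their edge creates an $(n+1)$-clique, and the call would not yet have returned. So $u_j\equiv_{R'}v_j$, which completes the induction.

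Since $\equiv_l$ is closed, so is $\equiv_{R'}$. ∎

## 4 Learning by Theta Completion

The learner maintains a proved lower bound $s$ on the number of states, together with a set of $s$-valid pairs. It discards these pairs only when it has proved that $s$ is too small.

**Algorithm 2. Sequential Learning**

```
Input: observations o_1, o_2, ... of an unknown automaton
Λ ← ∅;  R ← ∅;  s ← 1
for i = 1, 2, ... do
    Λ ← Λ ∪ { o_i }
    while TC(Λ, s, R) = fail do
        s ← s + 1;  R ← ∅
    R ← TC(Λ, s, R)
    H ← T/≡_R, with undefined transitions and outputs filled in arbitrarily
    Print(s, R, H)
```

Let $\Lambda_i,s_i,R_i,H_i$ be the values after observation $i$.

**4.1. Convergence Theorem.** *Run Algorithm 2 on any sequence of observations of a minimal automaton $\mathfrak A$ with $n$ states.*

*(i) Update $i$ takes time polynomial in the size of $\Lambda_i$ and the alphabets, and $H_i$ agrees with $\Lambda_i$.*

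*(ii) $R_i\subseteq R_{i+1}$ for all but at most $n-1$ values of $i$.*

*(iii) If $\equiv_{R_i}$ is closed, then $H_i$ is minimal with $s_i$ states, and $\Lambda_i$ is $s_i$-complete for $H_i$.*

*(iv) If some subset of $\Lambda_i$ has a counting proof for $\mathfrak A$, then for every $j\ge i$ the congruence $\equiv_{R_j}$ is closed and $H_j$ is isomorphic to $\mathfrak A$.*

*In particular, (iv) applies once $\Lambda_i$ contains any W-, Wp-, HSI- or H-suite for $\mathfrak A$, and the algorithm learns in the limit if every string is eventually observed.*

*Proof.* By Theorem 3.2(i) and (ii), two invariants hold throughout. All pairs in $R$ are $s$-valid, and no automaton with fewer than $s$ states agrees with $\Lambda$.

The second invariant gives $s\le n$. It also gives $s\le|T|$, since the tree itself can be completed to an automaton that agrees with $\Lambda$. So an update makes polynomially many calls to $TC$. Every completion of a consistent quotient agrees with $\Lambda$, and (i) follows. Pairs are discarded only when $s$ increases, which gives (ii).

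For (iii), let $d$ be the number of equivalence classes of states of $H_i$. The quotient is total, so two of its states are apart exactly when they are inequivalent. Thus $d=\mathrm{cl}(G)\le\theta(G)\le s_i$ for $G=G(\equiv_{R_i})$. Minimising $H_i$ gives a $d$-state automaton that agrees with $\Lambda_i$, so $d=s_i$. If two distinct states were equivalent, joining them would create an $(s_i+1)$-clique, and $TC$ would not have returned. So $H_i$ is minimal. Completeness follows from the first invariant and Lemma 2.3(i).

For (iv), Proposition 2.5 gives a counting proof from $\Lambda_j$. By Theorem 3.2(iii), $s_j=n$ and the congruence is closed. By (iii), $H_j$ is minimal and equivalent to $\mathfrak A$, hence isomorphic to it. The final statement follows from Proposition 2.7. ∎

If $n$ is known, one can start with $s=n$, and then no generator is ever withdrawn. Otherwise the bound in (ii) is best possible.

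**4.2. Proposition.** *For each $n$ there are an $n$-state automaton with $n$ input symbols and a sequence of its observations with the following property. Every deterministic learner that returns the minimal target whenever a counting proof exists must withdraw an identification of input strings at least $n-1$ times.*

*Proof.* Use inputs $a,b_1,\dots,b_{n-1}$. For $1\le j\le n$, let $\mathfrak A_j$ have states $0,\dots,j-1$ and initial state $0$. Input $a$ takes $i$ to $\min(i+1,j-1)$ with output $0$. Input $b_l$ takes $i$ to $0$, with output $1$ if $i\ge l$ and $0$ otherwise.

Let $\Lambda_j$ be the W-suite of $\mathfrak A_j$ with $e=0$, $B=\{a^i\mid i<j\}$ and $W=\{\varepsilon,b_1,\dots,b_{j-1}\}$. These sets increase with $j$, and $\mathfrak A_n$ agrees with all of them. Present them in order. After $\Lambda_j$ the learner must return $\mathfrak A_j$. This identifies $a^j$ with $a^{j-1}$, whereas $\mathfrak A_{j+1}$ does not. ∎

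A tester usually knows only an upper bound on the number of states. To stop, it must exclude automata with some number $e$ of states more than its hypothesis. Algorithm 3 does this by computing a set $U$ that contains every $e$-basis. It then lets $U$ take the place of the basis in the classical shortest-counterexample argument.

**Algorithm 3. Completeness Check**

```
Function Check(Λ, A, e)      // A is minimal, has n states and agrees with Λ
    U ← { β ∈ T | βw is observed whenever 1 ≤ |w| ≤ e + 1 }
    repeat until U is unchanged
        foreach β ∈ U and w ∈ Σ^(e+1) do
            Z ← { z ∈ U | z and x are resolved for every x ∈ P(β, w) }
            if two nodes of P(β, w) are not resolved, or θ(G(Λ)[Z]) < n
                then delete β from U
    return (ε ∈ U)
end
```

Here $G(\Lambda)[Z]$ is the subgraph induced by $Z$.

**4.3. Correctness Theorem.** *Algorithm 3 runs in polynomial time, uniformly in $e$. It accepts if $\Lambda$ contains an $e$-basis for $\mathfrak A$. If it accepts, then $\Lambda$ is $(n+e)$-complete for $\mathfrak A$.*

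*Proof.* The initial $U$ is found by traversing $T$. If it is non-empty, then $|\Sigma|^{e+1}\le|T|$. There are at most $|T|$ deletions, so the time is polynomial.

Let $B$ be an $e$-basis. Initially $B\subseteq U$. While this holds, for $\beta\in B$ the nodes of $P(\beta,w)$ are pairwise resolved and $Z$ contains the $n$-clique $B$. So no member of $B$ is deleted, and the algorithm accepts.

Conversely, suppose it accepts. Let $\mathfrak B$ agree with $\Lambda$ and be inequivalent to $\mathfrak A$. For a node $u$, let $d(u)$ be the least length of a string on which the states $\mathfrak A(u)$ and $\mathfrak B(u)$ give different outputs, or $\infty$ if there is none.

Choose $\beta$ in the final $U$ with $d(\beta)$ least. This value is finite because $\varepsilon\in U$. It exceeds $e+1$ by the initialisation of $U$. Let $w$ consist of the first $e+1$ symbols of a shortest such string for $\beta$, and list $P(\beta,w)$ as $x_1,\dots,x_{e+1}$ by length. Then $d(x_i)=d(\beta)-i$. Let $Z$ be the set computed for $\beta,w$ in the last pass.

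Fix $i$, and let $y$ be a member of $Z$ or some $x_j$ with $j\ne i$. Then $d(y)\ne d(x_i)$, and the two nodes are resolved. If they are apart, then $\mathfrak B(y)\ne\mathfrak B(x_i)$. If they reach the same state of $\mathfrak A$, the same conclusion follows from $d(y)\ne d(x_i)$.

So the $x_i$ reach $e+1$ distinct states of $\mathfrak B$, none of which is reached by a member of $Z$. The members of $Z$ reach at least $\chi(G(\Lambda)[Z])\ge\theta(G(\Lambda)[Z])\ge n$ states. Hence $\mathfrak B$ has more than $n+e$ states. ∎

**4.4. Corollary.** *Let a bound $m\ge n$ be given. Stop Algorithm 2 when $\equiv_{R_i}$ is closed and $\mathrm{Check}(\Lambda_i,H_i,m-s_i)$ accepts. Updates still take polynomial time, and on stopping $H_i$ is isomorphic to $\mathfrak A$. The algorithm stops at the latest when $\Lambda_i$ contains an $(m-n)$-basis for $\mathfrak A$.*

*Proof.* Combine Proposition 2.7 with Theorems 4.1 and 4.3. ∎

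## 5 Limits of Learning from Test Suites

We first show that the suite itself cannot be located efficiently unless P = NP. The same construction shows that any checker with the guarantees of Algorithm 3 yields a function as in Theorem 3.1.

**5.1. Theorem.** *Let the alphabets be part of the input.*

*(i) Given $\Lambda$ and a minimal $\mathfrak A$ that agrees with it, it is NP-hard to decide whether $\Lambda$ contains a $0$-basis for $\mathfrak A$, and NP-hard to decide whether it has a counting proof.*

*(ii) Take any procedure that accepts such a pair when there is a $0$-basis, and rejects it when $\Lambda$ is not $n$-complete. In polynomial time, with calls to this procedure, one can compute a number between $\mathrm{cl}(G)$ and $\chi(G)$ for every graph $G$.*

*Proof.* Given a non-empty graph $G$ and $r\ge2$, take $r$ disjoint copies $V_1,\dots,V_r$ of its vertex set, with union $V$. Let $E$ join vertices in different copies whose originals are adjacent. Then $(V,E)$ has an $r$-clique exactly when $G$ does, and it is $(r-1)$-colourable if $G$ is.

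Put $D=2|V|$ and $\Sigma=V\cup E\cup\{a,b,c\}$. The automaton $\mathfrak A$ has initial state $z$ and states $o_i,p_{i,t},q_i$ for $1\le i\le r$ and $1\le t\le D$. Its transitions are

$$z\xrightarrow{v}o_i\ \ (v\in V_i),\qquad o_i\xrightarrow{a}p_{i,1}\xrightarrow{a}\cdots\xrightarrow{a}p_{i,D}\xrightarrow{a}q_i,\qquad o_i\xrightarrow{b}q_i,$$

and all other transitions lead to $z$. Input $c$ outputs the name of the current state, with the index $i$ erased from $p_{i,t}$ and $q_i$. At $q_i$, each input in $V\cup E$ outputs $i$. All other outputs are $0$. This automaton is minimal, with $n=1+r(D+2)$ states.

Let $\Lambda$ consist of the following tests, for all $v\in V$:

- $u\sigma c$, where $\sigma\in\Sigma$ and $u$ is $\varepsilon$, $vb$ or $va^t$ with $0\le t\le D$;
- $va^{D+1}g$, where $g=v$ or $g$ is an edge at $v$.

Suppose $v_i\in V_i$, for $1\le i\le r$, form a clique. Let $B$ consist of $\varepsilon$, the $v_ib$, and the $v_ia^t$ with $0\le t\le D$. Consider a node of $B\cup B\Sigma$ and a node of $B$ that reach different states. They are apart by $c$, except in two cases. The nodes $v_ia^t$ and $v_ja^t$, for $1\le t\le D$, are apart by $a^{D+1-t}g$, where $g$ is the edge $v_iv_j$. Each of $v_ib$ and $v_ia^{D+1}$ is apart from $v_jb$ by the input $v_i$. So $B$ is a $0$-basis.

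Conversely, a counting proof gives an $n$-clique in $G(\Lambda)$, which has one node for each state. The nodes reaching $p_{i,1}$ are the $va$ with $v\in V_i$. Only the strings $a^Dg$ with $g\in V\cup E$ separate $p_{i,1}$ from $p_{j,1}$. So $va$ and $v'a$ are apart only if $vv'\in E$, and we obtain an $r$-clique of $(V,E)$. With Proposition 2.7 this proves (i).

Now suppose $(V,E)$ has a proper $(r-1)$-colouring. Put all nodes reaching $z$ in one class. For $1\le t\le D+1$, identify $va^t$ with $v'a^t$ when $v$ and $v'$ have the same colour. Leave the nodes $v$ and $vb$ as singletons.

This is a consistent congruence. In the class of $\varepsilon$, only $\varepsilon$ has successors under inputs other than $c$. In the classes with $1\le t\le D$, outputs and successor classes agree. At $t=D+1$, no input in $V\cup E$ is observed from two members of one class, because the colouring is proper.

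There are at most $1+2|V|+(r-1)(D+1)<n$ classes. A completion of the quotient agrees with $\Lambda$ and is too small to be equivalent to $\mathfrak A$. So $\Lambda$ is not $n$-complete.

The procedure in (ii) therefore accepts for $2\le r\le\mathrm{cl}(G)$ and rejects for $r>\chi(G)$. Return the largest accepted $r\le|G|$, or $1$ if there is none. ∎

We turn to arbitrary complete suites. To prove these hard to learn from, we must write down tests that exclude every faulty automaton with $e$ extra states, without knowing the target. We do so by following each unknown action with its inverse.

A *system* $\Phi$ is a finite set of equations $\sum_i c_ix_i\equiv d \pmod 3$, with $c_i,d\in\{0,1,2\}$, in unknowns $x_1,\dots,x_h\in\{0,1\}$.

**5.2. Lemma.** *For $h\ge1$ and $e\ge0$ there are minimal automata $\mathfrak A_x$, for $x\in\{0,1\}^h$, with two inputs and $n=3(h+3e+3)$ states. The vector $x$ can be read from the outputs of $\mathfrak A_x$ on $h$ fixed strings of length $O(n)$. From a system $\Phi$ one can compute, in time $2^e\,\mathrm{poly}(|\Phi|,h,e)$, a set of tests with prescribed outputs such that an automaton with at most $n+e$ states passes them if and only if it is equivalent to $\mathfrak A_x$ for a solution $x$ of $\Phi$.*

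*Proof.* **The automata.** Put $K=h+3e+3$. The states are the pairs $(y,j)\in\mathbb Z_3\times\mathbb Z_K$, with initial state $(0,0)$. We call $j$ the *position*. The positions $p_i=2e+2+i$, for $0\le i\le h$, are *active*.

Input $b$ outputs $j$ and moves to $(y,j+1)$. Input $a$ keeps the position. It outputs $y$ at position $0$, and outputs $0$ elsewhere. It replaces $y$ by $y+1$ at $p_0$ and by $(-1)^{x_i}y$ at $p_i$ for $i\ge1$, and otherwise leaves $y$ unchanged.

For $0\le y\le2$ and $0\le j<K$ put

$$X_i=b^{p_i}ab^{K-p_i},\qquad \alpha_y=X_0^{\,y},\qquad z_j=b^{2K-j}a .$$

The string $\alpha_yb^j$ reaches $(y,j)$. Input $b$ separates different positions, and $z_j$ separates the states at position $j$. So $\mathfrak A_x$ is minimal. Its output on $X_0X_ia$ is $(-1)^{x_i}$ modulo $3$.

**The tests.** A *window* is a pair $(j,w)$ with $0\le j<K$ and $|w|\le e+1$. Let $j'$ be the position reached by reading $w$ from position $j$. The window is *active* if some $a$ is thereby read at an active position.

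An active window contains at most $e$ symbols $b$, and $p_h=K-e-1$. So it stays within the positions $e+2,\dots,K-1$. Its *lap* is $L=b^jwb^{K-j'}$. If $L$ reads $a$ at the active positions $p_{i_1},\dots,p_{i_t}$, in this order and with repetitions, put $\overline L=X_{i_t}^5\cdots X_{i_1}^5$. Each $X_i$ is a lap.

The tests are the following, for every $y$.

(T1) $\alpha_yb^Ka$, and $\alpha_yb^jwz_{j'}$ for each inactive window.

(T2) $\alpha_yL\overline Lb^Ka$ for each lap $L$.

(T3) $X_ib^Ka$ for $1\le i\le h$.

(T4) $\big(\prod_{i=1}^h(X_iX_0X_iX_0^2)^{c_i}\big)b^Ka$ for each equation of $\Phi$.

The outputs of $\mathfrak A_x$ on (T1)–(T3) do not depend on $x$, and we prescribe them. For (T2) this holds because every permutation of $\mathbb Z_3$ has order dividing $6$.

On (T4) only the last output depends on $x$. We prescribe the others, and require the last to be $d$. The string $X_iX_0X_iX_0^2$ changes $y$ to $y+(-1)^{x_i}+2=y+x_i$ in $\mathbb Z_3$. So $\mathfrak A_x$ passes all the tests exactly when $x$ solves $\Phi$. There are fewer than $K2^{e+2}$ windows, which gives the time bound.

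**Extracting $x$.** Let $\mathfrak B$ pass the tests and have at most $3K+e$ states. Let $Q_j$ be the set of its states that output $j$ on $b$. These sets are disjoint. By the tests $\alpha_yb^Ka$, the three states $\mathfrak B(\alpha_yb^j)$ are distinct members of $Q_j$. So at most $e$ of the sets have more than three members. Choose $f\in\{1,\dots,e+1\}$ with $|Q_f|=3$.

Every lap begins with $b^{f+1}$. Hence (T2) gives $\mathfrak B(\alpha_yLb^f)\in Q_f$, and we can define $\varphi_L:\mathbb Z_3\to\mathbb Z_3$ by

$$\mathfrak B(\alpha_yLb^f)=\mathfrak B(\alpha_{\varphi_L(y)}b^f).\tag{1}$$

By induction on $t$, for any laps $L_1,\dots,L_t$ we have $\mathfrak B(\alpha_yL_1\cdots L_tb^f)=\mathfrak B(\alpha_{y'}b^f)$, where $y'=\varphi_{L_t}\circ\dots\circ\varphi_{L_1}(y)$. By (T1), the output of $\mathfrak B$ on $\alpha_yL_1\cdots L_tb^Ka$ is then $y'$.

Write $\varphi_i$ for $\varphi_{X_i}$. Test (T2) for $L=X_i$ gives $\varphi_i^6=\mathrm{id}$, so $\varphi_i$ is a permutation. For a general lap, (T2) now gives $\varphi_L=\varphi_{i_t}\circ\dots\circ\varphi_{i_1}$.

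The definition of $\alpha_y$ gives $\varphi_0(0)=1$ and $\varphi_0(1)=2$, so $\varphi_0(y)=y+1$. By (T3), $\varphi_i$ fixes $0$ for $i\ge1$, so $\varphi_i(y)=(-1)^{x_i}y$ for a unique bit $x_i$. For this $x$, equation (1) holds with $\mathfrak A_x$ in place of $\mathfrak B$.

**Equivalence.** Let $\Lambda^*$ consist of the tests $\alpha_yb^jwz_{j'}$ for all $y$ and *all* windows, with the outputs of $\mathfrak A_x$. The strings $\alpha_yb^j$ form an $e$-basis for $\mathfrak A_x$ in $\Lambda^*$, since each of their extensions by at most $e+1$ symbols is followed by the appropriate $z_{j'}$.

The automaton $\mathfrak B$ agrees with $\Lambda^*$. For inactive windows this is (T1). For an active window the test is $\alpha_yLb^Ka$. On its prefix $\alpha_yLb^f$, the outputs of $\mathfrak B$ and $\mathfrak A_x$ agree by (T2). On the remainder they agree by (1) and (T1).

By Theorem 4.3, $\mathfrak B$ is equivalent to $\mathfrak A_x$. By (T4), $x$ solves $\Phi$. ∎

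The *randomised exponential time hypothesis* states that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$.

**5.3. Hardness Theorem.** *Consider minimal automata $\mathfrak A$ with two input symbols and unbounded output alphabets, and write $n$ for the number of states.*

*(i) Fix $e\ge0$. Unless NP = RP, no polynomial-time algorithm returns an automaton equivalent to $\mathfrak A$ from every observation set that is $(n+e)$-complete for $\mathfrak A$.*

*(ii) For each fixed $e\ge0$, deciding whether a given set is $(n+e)$-complete for a given $\mathfrak A$ is coNP-hard.*

*(iii) Under the randomised exponential time hypothesis, the conclusion of (i) holds for every function $e(n)=o(n)$.*

*Proof.* Take a circuit of NOR gates. For a gate with inputs $x,x'$, introduce unknowns $t_0,t_1,t_2$ and the equations

$$t_0+t_1+t_2\equiv1,\qquad x+x'\equiv t_1+2t_2\pmod3 .$$

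They force $t_{x+x'}=1$ and make the other two unknowns $0$. So $t_0$ is the value of the gate. Add an equation setting the output to $1$. The resulting system has linearly many unknowns, and its solutions correspond bijectively to the satisfying assignments.

Apply Lemma 5.2. If the tests prescribe two outputs for one string, the circuit is unsatisfiable. Otherwise they form an observation set $\Lambda$.

(i) If there is a unique solution $x$, then $\Lambda$ is $(n+e)$-complete for $\mathfrak A_x$. Run the supposed algorithm with a polynomial time limit, read off $x$, and accept if it is a solution. This accepts all uniquely satisfiable circuits and rejects all unsatisfiable ones. By [Valiant and Vazirani 1986], such a polynomial-time procedure implies NP = RP.

(ii) Given a circuit $C(z)$, apply the construction to $(\neg t\wedge z=0)\vee(t\wedge C(z))$. This has a known solution $x$. The set $\Lambda$ is $(n+e)$-complete for $\mathfrak A_x$ exactly when there is no other solution, that is, when $C$ is unsatisfiable.

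(iii) Fix $\gamma\in(0,1)$ and use $e=\lceil\gamma h\rceil$ in Lemma 5.2. Then $n=\Theta(h)$, so $e\ge e(n)$ for large $h$. The procedure in (i) takes time $2^{O(\gamma h)}$, where the implied constant is independent of $\gamma$. Thus 3-SAT with at most one solution and linearly many clauses has algorithms with arbitrarily small exponential rate.

The sparsification lemma [Impagliazzo et al. 2001] writes any 3-CNF, in time $2^{\gamma\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\gamma\nu}$ 3-CNFs on the same variables with $O_\gamma(\nu)$ clauses each. This removes the restriction on clauses. By [Calabro et al. 2008], arbitrarily small exponential rates for 3-SAT with at most one solution give such rates for general 3-SAT, with randomisation. This contradicts the hypothesis. ∎

Linearly many extra states do suffice. Suppose $|\Omega|\ge2$ and a string $w$ with $1\le|w|\le2n-1$ is unobserved. Giving each proper prefix of $w$ a new state lets us change the output on $w$ alone. So a $(3n-1)$-complete set observes every such string. Every state has an access string of length below $n$, and any two states have a separating string of length below $n$. Hence the set contains a $0$-basis, and Theorem 4.1 applies.

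## 6 Conclusions

A polynomial-time learner can leave the choice of state cover and separating strings entirely to the tester. It can recover the system from any observations that contain a suite with a counting proof, resetting its generators at most $n-1$ times. For the four classical methods it can also certify completeness against extra states. Unless NP = RP, efficient recovery does not extend to arbitrary complete suites.

The algorithms have not been implemented, and their polynomial bounds are large. Theorem 5.1 shows that the checker needs the strength of the sandwich theorem. We do not know whether learning alone does. It also remains open whether a bounded fraction of incorrect observations can be tolerated.

## Appendix 1: Case Study

The target has initial state $0$ and the following table of next states and outputs.

| | 0 | 1 | 2 |
|---|---|---|---|
| $a$ | 2/0 | 0/0 | 2/0 |
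| $b$ | 1/0 | 2/1 | 0/2 |

The W-method with $e=0$, $B=\{\varepsilon,b,bb\}$ and $W=\{b\}$ gives four maximal tests:

$$ab\mapsto 02,\qquad bab\mapsto 000,\qquad bbab\mapsto 0102,\qquad bbbb\mapsto 0120 .$$

**CGE.** With $a<b$, CGE rejects $a\to\varepsilon$, $b\to\varepsilon$ and $b\to a$ as inconsistent. It then accepts $aa\to\varepsilon$, since no observed string begins with $aa$. Its hypothesis outputs $0$ on $aab$, whereas the target outputs $2$. Running CGE on a larger set gives the same error unless some added string begins with $aa$.

**Theta completion.** The nodes $\varepsilon,b,bb$ form a triangle, so $s=1$ and $s=2$ fail. For $s=3$, the pairs

$$(a,bb),\qquad(ba,\varepsilon),\qquad(bba,bb),\qquad(bbb,\varepsilon)$$

are all identified, since an edge between the members of any pair would complete a $4$-clique. The resulting congruence is closed, and its quotient is the target.
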